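# An Exact Convergence Criterion and Sharp Error Bounds for Nonstationary Parallel Chaotic Iterations

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Bru, Elsner, and Neumann proved that two models of parallel chaotic multisplitting iteration for $Ax=b$ converge when $A$ is monotone and a fixed list of weak regular splittings is used. We allow every processor to take a new weak regular splitting at every step, with no uniform bound on the splittings, the delays, or the time between updates. For nonsingular $A$ we show that either model converges from every initial vector if and only if $A$ is monotone and, for each component, an explicit series diverges or the component is found exactly in finitely many steps. As in the original second model, its weights are fixed and a processor reads only data present since its last update. For monotone $A$, arbitrary weights, and any delays under which old data are eventually discarded, we show that convergence from every starting step is decided by the diagonal entries of the iteration matrices. When the local iteration matrices contract a common weighted maximum norm by a given factor, we also find the exact worst case error of the second model after any number of rounds.

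## 1. INTRODUCTION

In the multisplitting method of O'Leary and White (1985), a nonsingular system

$$Ax=b \tag{1.1}$$

of order $n$ is shared among $k$ processors. Processor $l$ receives a splitting

$$A=M_l-N_l,\qquad \det M_l\ne0, \tag{1.2}$$

and a nonnegative diagonal *weighting matrix* $E_l$, where

$$\sum_{l=1}^kE_l=I. \tag{1.3}$$

A host combines the weighted local results. Recall that $A$ is *monotone* if $A^{-1}\geqslant0$, and that a splitting $A=M-N$ is *weak regular* if

$$M^{-1}\geqslant0\quad\text{and}\quad M^{-1}N\geqslant0. \tag{1.4}$$

Bru, Elsner, and Neumann (1988) relaxed the synchronization of this method in two ways.

*Model A:* The processors start from a common vector, and each makes as many local iterations as it likes before the results are combined.

*Model B:* Each processor reads from the host, computes, and writes its weighted result back without waiting for the others.

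Their Theorems 2.1 and 2.2 state that both models converge if $A$ is monotone and the $k$ splittings are weak regular. In Model B the order of the updates is assumed to be *regulated*, which means that every processor updates at least once in any $T$ consecutive steps. The proofs rest on a positive vector $v$ and a number $\beta<1$ such that

$$|M_l^{-1}N_l|\,v\leqslant\beta v\quad\text{for all } l. \tag{1.5}$$

It is now well understood that the bound $T$ can be dropped, and that the local operators can vary, as long as (1.5) holds with $v$ and $\beta$ independent of the step. This belongs to the theory begun by Chazan and Miranker (1969); see El Tarazi (1982), Bertsekas and Tsitsiklis (1989), and the survey of Frommer and Szyld (2000). Such uniform bounds underlie the results on two-stage, relaxed, and nested multisplittings of Bru et al. (1995), Mas et al. (1996), and Bai et al. (1999). Bru, Elsner, and Neumann (1994) treat products of nonexpansive matrices in which a subsequence tends to a suitable paracontracting matrix. The results closest to ours come from asynchronous stochastic approximation (Tsitsiklis, 1994; Bertsekas and Tsitsiklis, 1996, Section 4.3). There each component moves from its current value toward the value of a map that is assumed to be uniformly contracting, by steps whose sum is infinite.

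We assume no uniformity. At step $t$, processor $l$ may make $\mu_{l,t}$ local iterations with any weak regular splitting $A=M_{l,t}-N_{l,t}$. The iteration matrices may approach the identity, at different speeds in different rows. Let $P_t$ be the set of processors that update at step $t$, let $E_{l,t}$ be their weights, let $\mathbf 1$ be the vector of ones, and put

$$S_i=\sum_{t=1}^\infty\ \sum_{l\in P_t}(E_{l,t})_{ii}\,\min\left\{1,\ \mu_{l,t}\,(M_{l,t}^{-1}\mathbf 1)_i\right\}. \tag{1.6}$$

Our main result, Theorem 2.2, says that Models A and B converge from every initial vector if and only if $A$ is monotone and, for each $i$, either $S_i=\infty$ or the $i$th component becomes exact after finitely many steps. The second alternative is impossible when the iteration matrices have positive diagonals. Neither the order of the updates nor the delays enter (1.6). To our knowledge no necessary and sufficient condition of this kind has been given before.

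The proof has two ingredients. The first is that each row of a weak regular iteration matrix is a damped form of a row that contracts by a factor depending on $A$ alone (Lemma 2.1). Given this, sufficiency in Model A follows the lines of the stochastic approximation argument. In Model B, however, the diagonal entry of the iteration matrix multiplies an outdated value, so a slow processor can undo the work of the others. The second ingredient bounds this loss (Lemma 2.3).

The models are formulated in Section 2. There we first reduce a more general scheme to $n$ scalar recursions, and then prove the criterion. We also show that under (1.5) the convergence factor of Model B per round is less than $1-0.38(1-\beta)$ for all weights, and we determine the exact worst case. Section 3 gives, for a damped parallel form of Ostrowski's free steering method on irreducible $M$-matrices, upper and lower error bounds valid for each individual schedule. It ends with examples showing the role of the hypotheses.

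## 2. TWO NONSTATIONARY CHAOTIC MODELS

For each $t\geqslant1$ let $P_t\subseteq\{1,\ldots,k\}$. For each $l\in P_t$ let there be given a splitting $A=M_{l,t}-N_{l,t}$, an integer $\mu_{l,t}\geqslant1$, a nonnegative diagonal matrix $E_{l,t}$, and integer *reading times* $0\leqslant r_j(l,t)\leqslant t-1$, $j=1,\ldots,n$. We assume that $\sum_{l\in P_t}E_{l,t}\leqslant I$. Set

$$H_{l,t}=M_{l,t}^{-1}N_{l,t},\qquad F_{l,t}(x)=H_{l,t}x+M_{l,t}^{-1}b, \tag{2.1}$$

and consider the iteration

$$x^{(t)}=\Big(I-\sum_{l\in P_t}E_{l,t}\Big)x^{(t-1)}+\sum_{l\in P_t}E_{l,t}F_{l,t}^{\mu_{l,t}}\big(z^{(l,t)}\big),\qquad z^{(l,t)}_j=x_j^{(r_j(l,t))}. \tag{2.2}$$

Throughout, old data are assumed to be discarded eventually:

$$\text{for every }t_1\text{ there is a }t_0\geqslant t_1\text{ such that }r_j(l,t)\geqslant t_1\text{ whenever }t>t_0. \tag{2.3}$$

Our two models are the following cases of (2.2).

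MODEL A. All reading times satisfy $r_j(l,t)=t-1$. The weights may vary with $t$.

MODEL B. The weights $E_{l,t}=E_l$ are fixed and satisfy (1.3). A processor reads nothing older than its previous update; that is, $r_j(l,t)\geqslant t'$ whenever $t'<t$ and $l\in P_{t'}\cap P_t$.

Both satisfy (2.3). Indeed, in Model B only the first update that a processor makes at or after step $t_1$ can use a reading time less than $t_1$. The original Model A has fixed splittings and weights. The original Model B has, in addition, $|P_t|=1$, $\mu_{l,t}=1$, and a regulated order.

Let $\xi=A^{-1}b$, $\epsilon^{(t)}=x^{(t)}-\xi$, $\tilde\epsilon^{(l,t)}=z^{(l,t)}-\xi$, and $B_{l,t}=H_{l,t}^{\mu_{l,t}}$. Then

$$\epsilon^{(t)}=\Big(I-\sum_{l\in P_t}E_{l,t}\Big)\epsilon^{(t-1)}+\sum_{l\in P_t}E_{l,t}B_{l,t}\tilde\epsilon^{(l,t)}. \tag{2.4}$$

Inequalities and absolute values are taken entrywise. We write $u\gg0$ if all entries of $u$ are positive, and then $\|y\|_u=\max_i|y_i|/u_i$.

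For a monotone matrix $A=(a_{ij})$ define

$$v=A^{-1}\mathbf 1\gg0,\qquad \alpha_i=\max_p a_{pi},\qquad \theta=\max_i\Big(1-\frac1{\alpha_iv_i}\Big). \tag{2.5}$$

Since $1=\sum_p(A^{-1})_{ip}a_{pi}\leqslant\alpha_iv_i$, we have $\alpha_i>0$ and $0\leqslant\theta<1$.

LEMMA 2.1. *Let $A$ be monotone, let $A=M-N$ be weak regular, let $\mu\geqslant1$, and put $B=(b_{ij})=(M^{-1}N)^\mu$. Then for every $i$,*

$$\sum_{j\ne i}b_{ij}v_j\leqslant\theta\,(1-b_{ii})\,v_i. \tag{2.6}$$

*Moreover, there are positive constants $c_1,c_2$, depending only on $A$, such that*

$$c_1\min\{1,\mu(M^{-1}\mathbf 1)_i\}\leqslant1-b_{ii}\leqslant c_2\min\{1,\mu(M^{-1}\mathbf 1)_i\}. \tag{2.7}$$

*Proof.* Let $H=M^{-1}N$. As usual for repeated local iterations, write $B=I-QA$ with

$$Q=(q_{ij})=(I+H+\cdots+H^{\mu-1})M^{-1}\geqslant0.$$

The $i$th entry of $(I-B)v$ and the $i$th diagonal entry of $I-B$ give

$$(1-b_{ii})v_i-\sum_{j\ne i}b_{ij}v_j=(Q\mathbf 1)_i,\qquad 1-b_{ii}=\sum_pq_{ip}a_{pi}\leqslant\alpha_i(Q\mathbf 1)_i. \tag{2.8}$$

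Hence $\sum_{j\ne i}b_{ij}v_j\leqslant(1-b_{ii})(v_i-1/\alpha_i)$. The first relation in (2.8) also shows that $b_{ii}\leqslant1$, and (2.6) follows.

Put $h=H_{ii}$ and $m=(M^{-1}\mathbf 1)_i$. Then $m>0$, because $M^{-1}$ is nonnegative and has no zero row. With $\mu=1$, (2.8) yields

$$m/v_i\leqslant1-h\leqslant\alpha_im.$$

Since $(H^j)_{ii}\geqslant h^j$, we obtain $1-b_{ii}\leqslant1-h^\mu\leqslant\min\{1,\mu\alpha_im\}$. In the other direction,

$$1-b_{ii}\geqslant\frac{(Q\mathbf 1)_i}{v_i}\geqslant\frac m{v_i}\cdot\frac{1-h^\mu}{1-h}\geqslant\frac{1-\exp(-\mu m/v_i)}{\alpha_iv_i}\geqslant\frac{\min\{1,\mu m/v_i\}}{2\alpha_iv_i}.$$

These two estimates imply (2.7). ∎

In particular $B_{l,t}v\leqslant v$, so that $\|\epsilon^{(t)}\|_v$ never exceeds the largest of the earlier norms.

When an index $i$ is fixed we abbreviate

$$\eta_{l,t}=(E_{l,t})_{ii},\qquad d_{l,t}=(B_{l,t})_{ii},\qquad r_{l,t}=r_i(l,t),\qquad g_t=\sum_{l\in P_t}\eta_{l,t}.$$

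Deleting the off-diagonal entries in (2.4) leaves the $i$th *diagonal recursion*

$$s(t)=(1-g_t)s(t-1)+\sum_{l\in P_t}\eta_{l,t}d_{l,t}\,s(r_{l,t}),\qquad t>t_0. \tag{2.9}$$

We denote by $s_i(t;t_0)$ its solution with $s(t)=1$ for $t\leqslant t_0$. It takes values in $[0,1]$.

LEMMA 2.2. *Let $A$ be monotone and all splittings weak regular. Let $t_0\geqslant t_1$ be related as in* (2.3), *and suppose that* (2.4) *holds for $t>t_0$. If $\|\epsilon^{(t)}\|_v\leqslant X$ for all $t\geqslant t_1$, then*

$$|\epsilon_i^{(t)}|\leqslant X\big[\theta+(1-\theta)s_i(t;t_0)\big]v_i,\qquad t\geqslant t_1,\quad i=1,\ldots,n. \tag{2.10}$$

*Proof.* Put $\phi(t)=\theta+(1-\theta)s_i(t;t_0)$. For $t_1\leqslant t\leqslant t_0$ we have $\phi(t)=1$, and there is nothing to prove. Let $t>t_0$. All values used at step $t$ date from times in $[t_1,t-1]$. We bound the terms in $\epsilon_i$ by induction and the remaining terms by (2.6). This gives

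$$|\epsilon_i^{(t)}|\leqslant Xv_i\Big\{(1-g_t)\phi(t-1)+\sum_{l\in P_t}\eta_{l,t}\big[d_{l,t}\phi(r_{l,t})+\theta(1-d_{l,t})\big]\Big\}.$$

By (2.9), the expression in braces equals $\phi(t)$. ∎

Our first theorem applies to all weights and reading times. We say that (2.2) *converges from every starting step* if $x^{(t)}\to\xi$ whenever $x^{(0)},\ldots,x^{(t_*)}$ are chosen arbitrarily, for any $t_*$, and (2.2) is used for $t>t_*$.

THEOREM 2.1. *Let $A$ be monotone, let all splittings be weak regular, and let* (2.3) *hold. Then* (2.2) *converges from every starting step if and only if $s_i(t;t_0)\to0$ as $t\to\infty$ for all $i$ and $t_0$.*

*Proof.* Take $\epsilon^{(t)}=v$ for $t\leqslant t_0$. All errors are then nonnegative, and induction in (2.4) gives $\epsilon_i^{(t)}\geqslant s_i(t;t_0)v_i$. So the condition is necessary.

Conversely, suppose that it holds. For any starting data, $L=\limsup\|\epsilon^{(t)}\|_v$ is finite. Given $X>L$, Lemma 2.2 applies with $t_1$ sufficiently large and shows that $L\leqslant\theta X$. Thus $L\leqslant\theta L$, and $L=0$. ∎

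In Models A and B the diagonal recursions are governed by the numbers

$$w_i(t)=\sum_{l\in P_t}\eta_{l,t}(1-d_{l,t})\in[0,1].$$

By (2.7), $\sum_tw_i(t)=\infty$ if and only if $S_i=\infty$. Let $\delta=1$ in Model A, and let $\delta$ be the smallest positive entry of $E_1,\ldots,E_k$ in Model B.

The next proof uses the fact that a processor has only one update in progress at a time. The same fact was exploited, in a different way, by Mishchenko et al. (2022) for the stochastic gradient method.

LEMMA 2.3. *Let $A$ be monotone and all splittings weak regular. In Models A and B the following hold for each $i$.*

(i) *For $t\geqslant t_0$,*

$$s_i(t;t_0)\leqslant1-\delta\Big(1-\prod_{t_0<\tau\leqslant t}\big(1-w_i(\tau)\big)\Big). \tag{2.11}$$

(ii) *If $\sum_tw_i(t)<\infty$ and $\epsilon^{(0)}\geqslant0$, then $\epsilon_i^{(t)}$ either vanishes for all large $t$ or has a positive lower limit.*

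*Proof.* For $\tau\geqslant1$ define $y_\tau(t)=0$ for $t<\tau$, $y_\tau(\tau)=1$, and

$$y_\tau(t)=(1-g_t)y_\tau(t-1)+\sum_{l\in P_t}\eta_{l,t}\,y_\tau(r_{l,t}),\qquad t>\tau. \tag{2.12}$$

Then $0\leqslant y_\tau\leqslant1$. We claim that

$$y_\tau(t)\geqslant\delta\quad\text{for all }t\geqslant\tau,\quad\text{provided that }g_\tau>0. \tag{2.13}$$

In Model A, $y_\tau(t)=1$ for $t\geqslant\tau$. In Model B, let $\Lambda(t)$ be the set of processors outside $P_\tau$ that update at some step in $(\tau,t]$, and put

$$\psi(t)=1-\sum_{l\in\Lambda(t)}(E_l)_{ii}.$$

We show by induction that $y_\tau\geqslant\psi(t)$ on $[\tau,t]$. The case $t=\tau$ is clear. For $t>\tau$, let $\nu=\psi(t-1)-\psi(t)$ be the total weight of the processors that enter $\Lambda$ at step $t$. Every other member of $P_t$ has updated at some step in $[\tau,t-1]$, so its reading time lies in that interval. Therefore

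$$y_\tau(t)\geqslant(1-\nu)\psi(t-1)\geqslant\psi(t-1)-\nu=\psi(t).$$

By (1.3), $\psi(t)\geqslant g_\tau\geqslant\delta$. This proves (2.13).

(i) Write $s(t)=s_i(t;t_0)$ and $u=1-s$. Then $u(t)=0$ for $t\leqslant t_0$. For $t>t_0$,

$$u(t)=(1-g_t)u(t-1)+\sum_{l\in P_t}\eta_{l,t}u(r_{l,t})+f_t,\qquad f_t=\sum_{l\in P_t}\eta_{l,t}(1-d_{l,t})s(r_{l,t})\geqslant0.$$

By linearity, $u(t)=\sum_{t_0<\tau\leqslant t}f_\tau y_\tau(t)$. Put $G(t)=\sum_{t_0<\tau\leqslant t}f_\tau$. Since $f_\tau>0$ implies $g_\tau>0$, (2.13) gives

$$\delta G(t)\leqslant u(t)\leqslant G(t).$$

The right-hand inequality shows that $s(r_{l,t})\geqslant1-G(t-1)$, so $f_t\geqslant w_i(t)(1-G(t-1))$. Hence

$$1-G(t)\leqslant(1-w_i(t))(1-G(t-1)).$$

It follows that $1-G(t)\leqslant\prod_{t_0<\tau\leqslant t}(1-w_i(\tau))$, and the left-hand inequality yields (2.11).

(ii) All errors are nonnegative, and $\epsilon_i^{(t)}$ changes only at steps with $g_t>0$. Suppose that it is not eventually constant. Then there are arbitrarily large $\tau$ with $g_\tau>0$ and $c:=\epsilon_i^{(\tau)}>0$. Choose one for which $\sum_{t>\tau}w_i(t)\leqslant\delta/2$, and put $D(t)=\sum_{\tau<t'\leqslant t}w_i(t')$. We claim that

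$$\epsilon_i^{(t)}\geqslant c\,\big(y_\tau(t)-D(t)\big)\quad\text{for all }t.$$

This is clear for $t\leqslant\tau$. For $t>\tau$, the induction hypothesis and the bounds $0\leqslant d_{l,t}\leqslant1$ and $y_\tau\leqslant1$ give

$$d_{l,t}\,\epsilon_i^{(r_{l,t})}\geqslant c\,\big[y_\tau(r_{l,t})-(1-d_{l,t})-D(t-1)\big].$$

Substitute this in (2.4), drop the off-diagonal terms, and use (2.12). The result is

$$\epsilon_i^{(t)}\geqslant c\,[y_\tau(t)-w_i(t)-D(t-1)],$$

which is the claim. By (2.13), $\epsilon_i^{(t)}\geqslant c\delta/2$ for all $t\geqslant\tau$. ∎

We say that the index $i$ *terminates* if there is a step from which on $x_i^{(t)}=\xi_i$ for every initial vector. We can now prove the main result.

THEOREM 2.2. *Let $A$ be nonsingular, and let all splittings $A=M_{l,t}-N_{l,t}$ be weak regular. Then the iterates of Model A, or of Model B, converge to $\xi$ from every initial vector if and only if*

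(a) *$A$ is monotone, and*

(b) *for each $i$, either the series $S_i$ in* (1.6) *diverges or the index $i$ terminates.*

*If $A$ is monotone and all $H_{l,t}$ have positive diagonal entries, then no index terminates, so that convergence is equivalent to $S_1=\cdots=S_n=\infty$.*

*Proof.* Assume (a) and (b). Let $L=\limsup\|\epsilon^{(t)}\|_v$, which is finite, and let $X>L$. Choose $t_1$ with $\|\epsilon^{(t)}\|_v\leqslant X$ for $t\geqslant t_1$, and choose $t_0$ by (2.3). If $S_i=\infty$, then (2.11) gives $\limsup_ts_i(t;t_0)\leqslant1-\delta$. By (2.10),

$$\limsup_{t\to\infty}|\epsilon_i^{(t)}|/v_i\leqslant[1-\delta(1-\theta)]X.$$

The same inequality is trivial if $i$ terminates. Thus $L\leqslant[1-\delta(1-\theta)]L$, and $L=0$.

Conversely, assume convergence from every initial vector. Since (2.4) does not involve $b$, convergence holds for every right-hand side. If $b\geqslant0$ and $x^{(0)}=0$, then all iterates are nonnegative by (1.4), so $A^{-1}b\geqslant0$. This proves (a).

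Now let $S_i<\infty$, and let $\bar\epsilon^{(t)}$ be the solution of (2.4) with $\bar\epsilon^{(0)}=v$. It tends to zero, so by Lemma 2.3(ii) its $i$th component vanishes for all large $t$. The coefficients in (2.4) are nonnegative, and hence every solution satisfies $|\epsilon^{(t)}|\leqslant\|\epsilon^{(0)}\|_v\,\bar\epsilon^{(t)}$. Therefore $i$ terminates, which proves (b).

Finally, positive diagonals imply that $d_{l,t}>0$ and $w_i(t)<1$. Since

$$\bar\epsilon_i^{(t)}\geqslant(1-w_i(t))\min_{\tau<t}\bar\epsilon_i^{(\tau)},$$

the component $\bar\epsilon_i^{(t)}$ is then positive for all $t$. ∎

The same lemmas give a rate whose constant does not depend on the splittings.

COROLLARY 2.1. *Let $A$ be monotone and all splittings weak regular, and consider Model A or B. Let $0=\tau_0\leqslant\tau_0'<\tau_1\leqslant\tau_1'<\cdots$ be such that, for each $j$, the steps after $\tau_j'$ use only reading times $\geqslant\tau_j$, and $\sum_{\tau_j'<t\leqslant\tau_{j+1}}w_i(t)\geqslant1$ for all $i$. Then*

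$$\|\epsilon^{(t)}\|_v\leqslant\gamma^j\|\epsilon^{(0)}\|_v\quad\text{for }t\geqslant\tau_j,\qquad\gamma=1-\delta(1-\theta)(1-e^{-1}). \tag{2.14}$$

*Proof.* Use induction on $j$, applying (2.10) and (2.11) with $t_1=\tau_j$ and $t_0=\tau_j'$. For $t\geqslant\tau_{j+1}$ the product in (2.11) is at most $e^{-1}$. ∎

We make three remarks.

(i) For fixed splittings and weights, $S_i=\infty$ exactly when some processor with $(E_l)_{ii}>0$ updates infinitely often. Thus Theorem 2.2 contains Theorems 2.1 and 2.2 of Bru, Elsner, and Neumann (1988).

(ii) Any pair $v\gg0$, $0\leqslant\theta<1$ satisfying (2.6) can be used in (2.14). Let $A$ be an irreducible nonsingular $M$-matrix with $n\geqslant2$. Then one may take the spectral radius $\rho$ of the point Jacobi matrix for $\theta$, and its Perron vector for $v$. Indeed, $(Av)_i=(1-\rho)a_{ii}v_i>0$ and $1-b_{ii}\leqslant q_{ii}a_{ii}$, so that

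$$(QAv)_i\geqslant(1-\rho)(1-b_{ii})v_i.$$

This is (2.6). The Jacobi splitting itself shows that no smaller $\theta$ is possible.

(iii) Sufficiency extends to $H$-matrices. Let $\langle\cdot\rangle$ denote the comparison matrix. Suppose that $\langle A\rangle$ is a nonsingular $M$-matrix and that $\langle A\rangle=\langle M_{l,t}\rangle-|N_{l,t}|$. The standard inequality $|M_{l,t}^{-1}|\leqslant\langle M_{l,t}\rangle^{-1}$ shows that the errors are dominated by those of the corresponding iteration for $\langle A\rangle$. So both models converge if all the series (1.6), formed with $\langle M_{l,t}\rangle^{-1}$, diverge.

We return to the uniform situation (1.5). For a regulated order, the proof of Bru, Elsner, and Neumann gives a reduction by the factor $1-(1-\beta)\delta$ in $2T-1$ steps. This factor tends to $1$ with the smallest weight. We show that the deterioration does not actually occur.

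Suppose that every processor updates infinitely often. In the usual way, divide the steps into *rounds*: $T_0=0$, and $T_{q+1}$ is the first step by which every processor has updated after $T_q$. For a regulated order, $T_q\leqslant qT$. Put

$$p=\max_i\prod_{l=1}^k\big(1-(E_l)_{ii}\big).$$

By (1.3), $0\leqslant p<e^{-1}$. Given $0<\beta<1$, define

$$Y_{-1}=Y_0=1,\qquad Y_{q+1}=pY_q+(1-p)\beta Y_{q-1}, \tag{2.15}$$

and let $\lambda$ be the positive root of $\lambda^2=p\lambda+(1-p)\beta$.

THEOREM 2.3. *In Model B, suppose that every processor updates infinitely often and that $|H_{l,t}|u\leqslant\beta u$ for all $l,t$, where $u\gg0$ and $0<\beta<1$. Then*

$$\|\epsilon^{(t)}\|_u\leqslant Y_q\|\epsilon^{(0)}\|_u\leqslant\lambda^q\|\epsilon^{(0)}\|_u\quad\text{for }t\geqslant T_q, \tag{2.16}$$

*and*

$$\lambda\leqslant1-\frac{1-p}{2-p}(1-\beta)<1-0.38\,(1-\beta).$$

*For given $\beta$ and $p$, with $n$ and $k$ unrestricted, these error bounds are best possible, even for the Jacobi splitting of an $M$-matrix and a cyclic order. Namely, for each $q$ there is an example with $\|\epsilon^{(T_q)}\|_u=Y_q\|\epsilon^{(0)}\|_u>0$. For each $0<\kappa<\lambda$ there is an example with $\inf_q\kappa^{-q}\|\epsilon^{(T_q)}\|_u>0$.*

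*Proof.* Induction in (2.15) gives $\beta Y_{q-1}\leqslant Y_q\leqslant Y_{q-1}$ and $Y_q\leqslant\lambda^q$. The function $f(x)=x^2-px-(1-p)\beta$ is convex, so $0=f(\lambda)\geqslant f(1)+f'(1)(\lambda-1)$. Together with $p<e^{-1}$, this gives the bounds on $\lambda$.

Normalize $\|\epsilon^{(0)}\|_u=1$, and put $T_{-1}=0$. The first inequality in (2.16) holds for $q=-1$ and $q=0$, because $|B_{l,t}|u\leqslant u$. Assume it for $q-1$ and $q$. All steps after $T_q$ use reading times $\geqslant T_{q-1}$. With $c=\beta Y_{q-1}\leqslant Y_q$, (2.4) therefore gives

$$|\epsilon_i^{(t)}|/u_i-c\leqslant(1-g_t)\big(|\epsilon_i^{(t-1)}|/u_i-c\big),\qquad t>T_q.$$

Now $1-g_t\leqslant\prod_{l\in P_t}(1-(E_l)_{ii})$, and every processor updates in $(T_q,T_{q+1}]$. Hence, for $t\geqslant T_{q+1}$,

$$|\epsilon_i^{(t)}|/u_i\leqslant c+p(Y_q-c)=Y_{q+1}.$$

This proves (2.16).

For the examples, take positive numbers $\eta_1,\ldots,\eta_m$ with sum $1$ and $\prod_a(1-\eta_a)=p$. Let $n\geqslant2$, and let $C$ be the cyclic shift, so that $(Cx)_i=x_{i+1}$ with indices modulo $n$. Put

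$$A=I-\beta C,\qquad M_{l,t}=I,\qquad\mu_{l,t}=1,\qquad b=0,\qquad x^{(0)}=u=\mathbf 1.$$

There are $nm$ processors $(i,a)$. The only nonzero weight of processor $(i,a)$ is $\eta_a$, in position $i$. They update one at a time, cyclically, in lexicographic order. Each reads immediately after its previous update, and at time $0$ initially.

Write $X_i(q)=x_i^{(T_q)}$ and $X_i(-1)=1$. In round $q$ all $m$ processors attached to $i$ use the same value of $x_{i+1}$. It is $X_{i+1}(q-2)$ if $i<n$, and $X_1(q-1)$ if $i=n$. Consequently, for $q\geqslant1$,

$$\begin{aligned}X_i(q)&=pX_i(q-1)+(1-p)\beta X_{i+1}(q-2),\qquad i<n,\\ X_n(q)&=pX_n(q-1)+(1-p)\beta X_1(q-1).\end{aligned} \tag{2.17}$$

By induction, $X_i(q)=Y_q$ whenever $i+q\leqslant n$. Taking $n>q$ gives the first example.

Finally, let $0<\kappa<\lambda$, so that $\kappa^2<p\kappa+(1-p)\beta$. Choose $n$ so large that $\zeta=\kappa^{1/n}$ satisfies $\kappa^2\leqslant p\kappa+(1-p)\beta\zeta$. The numbers $\kappa^{q+1}\zeta^i$ then satisfy both relations in (2.17) with $\leqslant$ in place of $=$. They are at most $1$ for $q=-1,0$. Hence $X_i(q)\geqslant\kappa^{q+1}\zeta^i$ for all $q$. ∎

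For nonoverlapping weights, $p=0$ and $\lambda=\sqrt\beta$, which is essentially the original estimate. With overlap, the worst case value of $(1-\beta)/(1-\lambda)$ as $\beta\to1$ is $(2-p)/(1-p)$. This lies between $2$ and $1+e/(e-1)=2.58\ldots$.

## 3. SOME ILLUSTRATIONS: FREE STEERING WITH VARIABLE RELAXATION AND THE ROLE OF THE HYPOTHESES

Bru, Elsner, and Neumann introduced Model B as a parallel form of the free steering method of Ostrowski (1961). For a damped version of that method, the count of intervals in Corollary 2.1 gives the correct order of the logarithm of the error for every schedule.

Let $A$ be a nonsingular $M$-matrix partitioned into $k\times k$ blocks with square diagonal blocks. Let $D$ be its block diagonal part, and let $J=I-D^{-1}A\geqslant0$. Let $E_l$ be the coordinate projection on the $l$th block. Take $\mu_{l,t}=1$ and

$$M_{l,t}=D/\omega_{l,t},\qquad0<\omega_{l,t}\leqslant\bar\omega<1.$$

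These splittings are weak regular, with $H_{l,t}=(1-\omega_{l,t})I+\omega_{l,t}J$. Only processor $l$ changes block $l$. So for $i$ in that block and $l\in P_t$, Model B becomes

$$\epsilon_i^{(t)}=(1-\omega_{l,t})\epsilon_i^{(t-1)}+\omega_{l,t}\big(J\tilde\epsilon^{(l,t)}\big)_i, \tag{3.1}$$

and $w_i(t)=\omega_{l,t}$.

By Theorem 2.2, the method converges from every initial vector exactly when the factors used by each processor have an infinite sum. Sufficiency in this special case is also given by the stochastic approximation argument cited in Section 1.

To describe the speed, put $\sigma_0=0$. Let $\sigma_{q+1}$ be the first step by which every processor has used, after $\sigma_q$, factors with sum at least $1$. Put $\sigma_{q+1}=\infty$ if there is no such step. For a given schedule let

$$\Phi(t)=\max\{\|\epsilon^{(t)}\|_v:\|\epsilon^{(0)}\|_v=1\}.$$

THEOREM 3.1. *In the setting just described, let $A$ be irreducible. There are constants $c_0>0$ and $0<\gamma_0,\gamma<1$, depending only on $A$, the partition, and $\bar\omega$, such that for every choice of the sets $P_t$, the factors, and the reading times in Model B,*

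$$c_0\gamma_0^{\,q+1}\leqslant\Phi(t)\leqslant\gamma^{\lfloor q/2\rfloor}\qquad\text{for }\sigma_q\leqslant t<\sigma_{q+1}.$$

*Proof.* Every processor updates in each completed interval $(\sigma_q,\sigma_{q+1}]$. The upper bound therefore follows from the induction in Corollary 2.1, with $\delta=1$, $\tau_j=\sigma_{2j}$, and $\tau_j'=\sigma_{2j+1}$.

For the lower bound take $\epsilon^{(0)}=v$. Let $m_q$ be the infimum of $\epsilon_i^{(t)}$ over all $i$ and all $t\leqslant\sigma_q$. By the definition of $\sigma_{q+1}$, the factors used by some processor $l$ in $(\sigma_q,\sigma_{q+1}]$ have sum less than $2$. Since $1-\omega\geqslant(1-\bar\omega)^{\omega/\bar\omega}$ for $0\leqslant\omega\leqslant\bar\omega$, (3.1) gives

$$\epsilon_j^{(t)}\geqslant\kappa m_q\quad\text{for }j\text{ in block }l\text{ and }t\leqslant\sigma_{q+1},\qquad\kappa=(1-\bar\omega)^{2/\bar\omega}.$$

Let $\zeta$ be the minimum of $1$ and the positive entries of $J$. Suppose that $J_{ij}>0$ and that $\epsilon_j^{(t)}\geqslant cm_q$ for all $t\leqslant\sigma_{q+1}$, where $c\leqslant1$. Induction in (3.1) then shows that $\epsilon_i^{(t)}\geqslant\zeta cm_q$ for all $t\leqslant\sigma_{q+1}$.

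It remains to see that every index $i$ outside block $l$ is joined to that block by a path in the graph of $J$. Take such a path in the graph of $A$. Let $j$ be its first vertex outside the block of $i$, and let $i'$ be the preceding vertex. Then $(D^{-1})_{ii'}>0$, since $D$ is a nonsingular $M$-matrix and $i'$ is accessible from $i$ in its graph (Berman and Plemmons, 1979). Thus $J_{ij}\geqslant(D^{-1})_{ii'}|a_{i'j}|>0$. Repeating the argument from $j$ produces the required path.

A shortest such path has at most $n-1$ edges. Hence $m_{q+1}\geqslant\kappa\zeta^{n-1}m_q$. The lower bound follows with $\gamma_0=\kappa\zeta^{n-1}$ and $c_0=\min_iv_i/\max_iv_i$. ∎

We close with two examples. The first shows that the criterion depends on weak regularity itself, and not only on the contraction property which it implies.

EXAMPLE 3.1. Let $A=I$ be of order $2$, and let $k=1$, $E_1=I$, and $\mu_{1,t}=1$. Take $M_t^{-1}=I-H_t$, where

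$$H_t=\begin{bmatrix}0&1-2^{-t}\\ \tfrac12&0\end{bmatrix}\ \ (t\text{ odd}),\qquad H_t=\begin{bmatrix}0&\tfrac12\\ 1-2^{-t}&0\end{bmatrix}\ \ (t\text{ even}).$$

Every $H_t$ is nonnegative and is a strict contraction in the maximum norm. The diagonal recursions vanish after one step, and $S_1=S_2=\infty$. Nevertheless, for $\epsilon^{(0)}=\mathbf 1$,

$$\|\epsilon^{(t)}\|_\infty\geqslant\prod_{\tau=1}^\infty(1-2^{-\tau})>0.$$

The only hypothesis of Theorems 2.1 and 2.2 that fails is $M_t^{-1}\geqslant0$.

The second shows that, in the presence of delays, the series cannot replace the diagonal recursions for arbitrary weights.

EXAMPLE 3.2. Let $n=1$, $A=1$, and $k=2$, and give both processors the weight $1$. At odd steps processor 1 makes one iteration with $M=1$. At each even step $t$, processor 2 makes one iteration with $M=2^t$ and reading time $t-2$. All splittings are weak regular, no processor reads anything older than its previous update, and $S_1=\infty$. Yet

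$$\epsilon^{(t)}=(1-2^{-t})\epsilon^{(t-2)}\qquad(t\text{ even}),$$

so the iteration does not converge when $\epsilon^{(0)}\neq0$. Here (1.3) is violated, and the second processor erases all the work of the first. Theorem 2.1 still applies and detects the failure.
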